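\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Op}{Op}

\begin{document}
\begin{frontmatter}

\title{A four-thirds law for traveling fronts in inhibition stabilized networks\\ with Gaussian kernels and infinite gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how a traveling wave of a two-population neural field approaches an inhibition stabilized state when the firing rate is a Heaviside function. The kernels are Gaussian, and inhibition is narrower than excitation. We prove that both populations cross threshold infinitely often. For the inhibitory population, whose kernel has width $\sigma_i$, the number of crossings within a distance $L$ is asymptotic to $\frac{3}{4\pi}(3\pi\nu)^{1/3}(L/\sigma_i)^{4/3}$. Here $\nu$ is a positive integer, congruent to $1$, $2$ or $3$ modulo $4$ according as the stabilized state advances, stands still or retreats. The other parameters can enter only through $\nu$, whose value we do not determine. For fast inhibition and a low excitatory threshold, we also construct fronts of the logistic model at every large gain, and show that they converge along subsequences to waves of this kind.
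\end{abstract}

\begin{highlights}
\item Gaussian kernels, narrow inhibition and infinite gain force a wake with infinitely many threshold crossings.
\item Sharp asymptotics for the inhibitory crossings and input, with a quantized constant.
\item Existence of such waves for fast inhibition and a low excitatory threshold.
\end{highlights}

\end{frontmatter}

\section{Introduction}

In an inhibition stabilized network (ISN), the excitatory population is unstable on its own and is held at an intermediate rate by inhibitory feedback \cite{Tsodyks,Ozeki}. Harris and Ermentrout \cite{HE18} explored the fronts and pulses of the corresponding neural field. Habib and Veltz \cite{HV} studied the stability and bifurcations of such waves, taking their existence as given, and computed modulated pulses for Gaussian kernels and a steep firing rate.

Since the work of Amari \cite{Amari}, a steep firing rate is usually replaced by a Heaviside function. A wave is then described by finitely many threshold crossings \cite{PE,Folias}; see \cite{Dyson25} for a recent rigorous treatment. The ISN state does not fit this description. In the Heaviside limit it sits exactly at threshold, and for the space clamped model it becomes a pseudo-equilibrium of a Filippov system \cite{HE15}. A Gaussian kernel makes the synaptic input analytic, so the input of a front cannot stay at threshold on a half-line. \emph{What, then, does a front into an ISN state look like at infinite gain?}

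We answer this question when inhibition is narrower than excitation. The wake consists of infinitely many active stripes, which become thinner with distance. The $n$-th crossing of the inhibitory population lies at a distance asymptotic to a multiple of $\sigma_in^{3/4}$, and the multiple belongs to an explicit discrete set that does not depend on the parameters (theorem~\ref{th:law}). We also show that such waves arise as limits of fronts of the logistic model, provided inhibition is fast and the excitatory threshold is low (theorem~\ref{th:exist}). The existence theorems of \cite{EM,Dyson18,FS,BvdB} concern one population, slow linear feedback or symmetric interactions, and do not cover these fronts.

Infinite switching near a singular regime is familiar in control theory under the name of chattering \cite{ZB}. The closest quantitative results, however, come from information theory. Abbott and Machta \cite{AM} gave a formal argument that the optimal input of a Gaussian channel with amplitude constraint $A$ has of the order of $A^{4/3}$ atoms. A lower bound of this order is proved in \cite{FBD} and the sharp counting law in \cite{Count}; see also the heat flow approach of \cite{Heat}. In \cite{Count}, a localized Fourier identity constrains the slope of the density of atoms, and this is the nearest relative of our proposition~\ref{prop:contact}. Those works concern the unique optimizer of a concave problem over probability measures. Here there are two coupled relays, transport destroys the symmetry of the interaction, and we treat every solution. The outcome is a discrete family of constants, which depends on the direction of motion.

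The proof borrows three classical ideas. These are the shift inequality for monotone nonlinearities of Zames and Falb \cite{ZF}, touching by parabolas and inf-convolution as used for viscosity solutions \cite{CIL}, and the principle that a spectral gap forces sign changes \cite{EN}. We take the model from \cite{HV}, but use none of its theorems.

The paper is organized as follows. Section~\ref{s:model} introduces the model, and section~\ref{s:informal} explains the mechanism informally. The results are stated in section~\ref{s:main}. In section~\ref{s:local} we derive a local quantization condition for a scalar relay equation. It gives the decay rate of the input in section~\ref{s:decay} and the number of crossings in section~\ref{s:count}. Fronts are constructed in section~\ref{s:exist}, and section~\ref{s:disc} discusses what remains open.

\section{The neural field model}\label{s:model}

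Let $G_t$ be the centered Gaussian density of variance $t$. The excitatory and inhibitory activities $u(y,t)$, $v(y,t)$, $y\in\R$, obey
\begin{equation}\label{eq:nfe}
\partial_tu=-u+S(J_e),\qquad \tau\partial_tv=-v+S(J_i),\qquad S(J)=\frac1{1+e^{-\beta J}},
\end{equation}
where $\tau>0$ and the inputs are
\[
J_p=a_{pe}K_e*u-a_{pi}K_i*v-\theta_p,\qquad K_p=G_{\sigma_p^2},\qquad p\in\{e,i\}.
\]

\begin{hypothesis}\label{h:model}
The four couplings $a_{pq}$ are positive, $D:=a_{ei}a_{ie}-a_{ee}a_{ii}>0$, and $0<\sigma_i<\sigma_e$.
\end{hypothesis}

\begin{hypothesis}\label{h:state}
The constant state $(u_*,v_*)$ at which $J_e=J_i=0$ lies in $(0,1)^2$.
\end{hypothesis}

For large $\beta$, the implicit function theorem then gives a constant equilibrium $(u_3,v_3)=(u_*,v_*)+O(1/\beta)$, the \emph{up state}. The slope of $S$ there is of order $\beta$, so the excitatory population alone is unstable. The Jacobian of the space clamped model has positive determinant because $D>0$. Its trace is negative if
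\begin{equation}\label{eq:trace}
\tau a_{ee}u_*(1-u_*)<a_{ii}v_*(1-v_*),
\end{equation}
and the up state is then inhibition stabilized. If both thresholds are positive, there is also an exponentially small equilibrium, the \emph{down state}.

\begin{remark}
If $\sigma_i>\sigma_e$, the up state is unstable for large $\beta$. Indeed, at a wave number where $\beta\hat K_e$ is a large fixed constant, $\beta\hat K_i$ tends to zero. The same ordering of widths appears for balanced networks \cite{RD}.
\end{remark}

\section{Informal introduction to the chattering wake}\label{s:informal}

This section is heuristic and is not used in the proofs. Write $x=\bar ct-y$ for the coordinate of a wave of speed $\bar c$, and place the up state at $x=+\infty$. It thus advances when $\bar c>0$.

At infinite gain the firing rates only take the values $0$ and $1$. They can have the intermediate averages $u_*,v_*$ only by oscillating. Take $\sigma_i=1$, and let $k(x)$ be the local wave number of the inhibitory rate. The inhibitory input has to change sign in phase with this oscillation. Three phase shifts separate the two:
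\begin{itemize}
\item the sign of self-inhibition contributes $\pi$;
\item relaxation in time contributes $\frac\pi2\sgn\bar c$ when $k$ is large;
\item the Gaussian multiplies a slowly chirped oscillation by $e^{-k^2/2}$ and delays its phase by $k^2k'/2$.
\end{itemize}
Their sum must be a multiple of $2\pi$. Hence $k^2k'=\pi\nu$, where $\nu\equiv2-\sgn\bar c$ modulo $4$, and $k\approx(3\pi\nu x)^{1/3}$. There are $k/\pi$ crossings per unit length.

An arbitrary wave need not, a priori, have a local wave number at all. In the proof we therefore define $k$ through the size $e^{-k^2/2}$ of the input, and recover the oscillation afterwards.

\section{Notations and main results}\label{s:main}

\subsection{Notations}
We write $G=G_1$, $x_+=\max(x,0)$, $\sgn0=0$ and $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$. The letters $c,C$ denote positive constants that may change from line to line. If $f$ is bounded, $G*f$ is entire and
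\begin{equation}\label{eq:entire}
|G*f(x+iy)|\le\norm f_\infty e^{y^2/2}.
\end{equation}
For $\kappa>0$, the heat flow of a Gaussian wave packet satisfies
\begin{equation}\label{eq:packet}
\big|G_t*e^{-i\xi x-\kappa x^2/2}\big|=(1+t\kappa)^{-1/2}\exp\Big(-\frac{t\xi^2+\kappa x^2}{2(1+t\kappa)}\Big).
\end{equation}
When $\kappa<1$, the packet equals $G*\psi$, where $|\psi|$ is given by \eqref{eq:packet} with $t=-1$.

\subsection{Threshold crossings at infinite gain}

A traveling wave is a pair of bounded functions of $x=\bar ct-y$ with
\begin{equation}\label{eq:wave}
u+\bar cu'=r_e,\qquad v+\tau\bar cv'=r_i.
\end{equation}
At finite gain, $r_p=S(J_p)$. At infinite gain we only require $\one_{\{J_p>0\}}\le r_p\le\one_{\{J_p\ge0\}}$ almost everywhere, so any value in $[0,1]$ is allowed at threshold.

\begin{definition}[Balanced wave]
A traveling wave at infinite gain is \emph{balanced} if $J_e$ and $J_i$ tend to $0$ as $x\to+\infty$, and neither vanishes identically.
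\end{definition}

For positive thresholds, every front from $(0,0)$ to $(u_*,v_*)$ is balanced. Let $N_p(L)$ be the number of zeros of $J_p$ in $[0,L]$. The next theorem holds whether one counts all zeros with multiplicity or only sign changes.

\begin{theorem}\label{th:law}
Assume hypotheses~\ref{h:model} and~\ref{h:state}. For every balanced wave of speed $\bar c\in\R$ there is an integer $\nu\ge1$, with $\nu\equiv2-\sgn\bar c\pmod4$, such that as $L\to\infty$
\begin{equation}\label{eq:law}
N_i(L)\sim\frac{3}{4\pi}(3\pi\nu)^{1/3}\Big(\frac L{\sigma_i}\Big)^{4/3},
\qquad
\log\sup_{x\ge L}|J_i(x)|\sim-\frac12\Big(\frac{3\pi\nu L}{\sigma_i}\Big)^{2/3}.
\end{equation}
Moreover $cL^{4/3}\le N_e(L)\le CL^{4/3}$ for large $L$.
\end{theorem}

No parameter is assumed small, and neither \eqref{eq:trace} nor any stability of the wave is needed.

\subsection{Existence of fronts}

Let $u^0=a_{ei}\theta_i/D$ and $v^0=a_{ee}\theta_i/D$ be the values of $u_*,v_*$ at $\theta_e=0$.

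\begin{hypothesis}\label{h:fast}
$(u^0,v^0)\in(0,1)^2$ and $\tau a_{ie}<a_{ii}\min(v^0,1-v^0)$.
\end{hypothesis}

\begin{theorem}\label{th:exist}
Assume hypotheses~\ref{h:model} and~\ref{h:fast}. For each small enough $\theta_e>0$ there is $\beta_0$ such that, for all $\beta\ge\beta_0$, equation \eqref{eq:nfe} has a traveling front joining the down state at $x=-\infty$ to the up state at $x=+\infty$. Its speed is within a factor $2$ of $a_{ee}\sigma_e/(\sqrt{2\pi}\,\theta_e)$. Every sequence $\beta\to\infty$ has a subsequence along which these fronts converge locally uniformly to a balanced wave with $\bar c>0$.
\end{theorem}

For example, the values $a_{ee}=a_{ei}=1$, $a_{ie}=1.3$, $a_{ii}=0.25$, $\theta_i=0.3$ of \cite{HV} satisfy hypothesis~\ref{h:fast} when $\tau\le0.05$. They also satisfy \eqref{eq:trace} for such $\tau$ and small $\theta_e$.

The inputs in theorem~\ref{th:exist} converge locally uniformly in $\mathbb C$. Hurwitz's theorem and the persistence of sign changes therefore give the following statement about the logistic model.

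\begin{corollary}
Along a subsequence as in theorem~\ref{th:exist}, let $N_i^\beta(L)$ count the inhibitory threshold crossings of the front in $[0,L]$. Then $\liminf_\beta N_i^\beta(L)$ and $\limsup_\beta N_i^\beta(L)$ both obey the first formula of \eqref{eq:law}, with the same $\nu\equiv1\pmod4$.
\end{corollary}

\section{Local analysis of a Gaussian relay}\label{s:local}

\subsection{Relay profiles}

In section~\ref{s:prooflaw}, each population will be reduced to the following scalar problem.

\begin{definition}
A \emph{relay profile} is a bounded solution $J$, tending to $0$ at $+\infty$, of
\begin{equation}\label{eq:relay}
J+bJ'=-U,\qquad U=G*\rho,\qquad\rho=\one_{\{J+j>0\}}-m .
\end{equation}
Here $b\in\R$. The function $m$ is smooth, bounded together with its derivatives, and has a limit in $(0,1)$ at $+\infty$. The function $j$ is real analytic, with $|j|+|j'|\le Ce^{-cx_+^{2/3}}$ and $J+j\not\equiv0$. The profile is \emph{unforced} if $j=0$ and $m'(x)=O(x^{-n})$ at $+\infty$ for every $n$.
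\end{definition}

We choose the origin so that $c_0\le m\le1-c_0$ on $[0,\infty)$, with $c_0>0$. In particular $\rho\neq0$, so $J\not\equiv0$. Solving the differential equation shows that $J$ is the convolution of $G$ with a bounded function. We set
\[
\cL=\pi(2-\sgn b)+4\pi\mathbb Z .
\]

\begin{lemma}\label{lem:interp}
If $n\ge1$ and $\int_{x-1}^{x+1}|J|\le e^{-n}$, then $|J^{(l)}(x)|\le C_l\,n^{2l+2}e^{-n}$ for all $l\ge0$.
\end{lemma}

\begin{proof}
By \eqref{eq:entire}, the Taylor polynomial $P$ of $J$ at $x$, of degree $\lceil n\rceil+l$, differs from $J$ by at most $C3^{-n}$ on $[x-1,x+1]$. The inequalities of Nikolskii and Markov on this interval give $\norm{P^{(l)}}_\infty\le C_ln^{2l+2}\norm P_1$.
\end{proof}

\subsection{Quantization at a contact}

Fix $E\ge1$. Given $x_*\ge0$, a large number $k$, $\epsilon\in[0,E]$ and $d\in[k^{-1/5},1]$, define
\[
\delta=\frac d{k^2},\qquad w(x)=\exp\Big(\frac{k^2}2+\epsilon x-\frac{\delta x^2}2\Big),\qquad h(x)=w(x)J(x_*+x).
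\]
We call these data a \emph{contact} if
\begin{equation}\label{eq:contact}
|h(x)|\le k^5e^{-\delta x^2/8}\quad(x\in\R),\qquad|h(0)|\ge k^{-2}.
\end{equation}
Roughly, $J$ has size $e^{-k^2/2}$ and decay rate $\epsilon$ near $x_*$. When $j\ne0$ we also require $\epsilon=0$ and $k^3\le c_1x_*$. The constant $c_1\le1$ is chosen so that this implies $|j|+|j'|\le Ce^{-k^2}$ on $[x_*/2,\infty)$. Finally, let
\[
I=\norm h_1,\qquad\mu=k\delta\norm{xh}_1/I .
\]

\begin{proposition}\label{prop:contact}
There are $k_0$ and $C$, depending only on the profile and on $E$, such that every contact with $k\ge k_0$ has the following properties.
\begin{enumerate}
\item If the profile is unforced, then $\epsilon^2\le Cd$.
\item $\dist(k\epsilon,\cL)^2\le C\eta$, where $\eta=\mu+d+\epsilon+\epsilon^2d^{-1/2}\log k$.
\item $\mu\le C\sqrt{d\log k}$.
\end{enumerate}
\end{proposition}

We begin with some consequences of \eqref{eq:contact}. Evaluating it at a fixed point of $[-1,0]$ where $J\ne0$ gives $x_*\ge ck^2$. For the rest of this section we move $x_*$ to the origin. Lemma~\ref{lem:interp} gives
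\begin{equation}\label{eq:tails}
w|J^{(l)}|+|h^{(l)}|\le k^{C_l}e^{-\delta x^2/10}.
\end{equation}
Hence $I\ge k^{-C}$, which with \eqref{eq:contact} proves item 3.

A quantity is called \emph{negligible} if it is $O(k^{-n})$ for every $n$, uniformly over contacts. It is then also $O(k^{-n}I)$. Put
\[
R=\delta^{-1/2}\log k,\qquad\Delta=C_1(1+\epsilon R/k),
\]
with $C_1$ a large constant. By \eqref{eq:tails}, the region $|x|\ge R$ contributes negligibly to the integrals below. Note that $R\le k^{1.1}\log k=o(x_*)$ and $\Delta\le k^{1/5}\le kd$.

For $1\le\alpha\le1+\delta$ we introduce the correlations
\[
\Gamma_\alpha(s)=\int\rho(\alpha x+s)h(x)\,dx,\qquad\cU_\alpha(s)=\int\rho(\alpha x+s)w(x)U(x)\,dx .
\]
Since $\rho$ is bounded, $h$ has essentially no frequencies above $k$. Since $U$ is small, $\rho$ has essentially none below $k$. Only frequencies close to $k$ therefore contribute to $\Gamma_\alpha$.

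\begin{lemma}\label{lem:freq}
For $l\le3$, $\norm{wJ^{(l)}}_1+\norm{h^{(l)}}_1\le Ck^lI$. Also $\norm{xh'}_1\le Ck(\norm{xh}_1+I)$, and
\[
|\Gamma_\alpha''(s)+k^2\Gamma_\alpha(s)|\le Ck\Delta I\qquad(|s|\le E+1).
\]
\end{lemma}

\begin{proof}
See \ref{app:freq}.
\end{proof}

\subsection{Proof of proposition~\ref{prop:contact}}

\textbf{Use of the relay law.}
For $|x|\le R$ we have $\rho\,(J+j)\ge c_0|J+j|$. Moreover $\tilde h=w(J+j)$ satisfies $\int\one_{\{\tilde h>0\}}\tilde h'=0$, so that $\int\rho\tilde h'=\int m'\tilde h$. The $W^{1,1}$ norm of $wj$ is negligible by the definition of a contact. Thus
\begin{equation}\label{eq:sign}
\Gamma_1(0)\ge c_0I/2,\qquad|\Gamma_1'(0)|\le CI .
\end{equation}
If the profile is unforced, the oscillation of $m$ on $[-2R,2R]$ is negligible. Since $(\one_{\{J>0\}}(x')-\one_{\{J>0\}}(x))J(x)\le0$ for all $x,x'$, we then have
\begin{equation}\label{eq:ZF}
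\Gamma_\alpha(s)\le\Gamma_1(0)+dI\qquad(|s|\le E+1).
\end{equation}

\textbf{Use of the differential equation.}
By lemma~\ref{lem:freq} and variation of constants, for $|s|,|s+s'|\le E+1$,
\begin{equation}\label{eq:osc}
\Gamma_\alpha(s+s')=\Gamma_\alpha(s)\cos ks'+k^{-1}\Gamma_\alpha'(s)\sin ks'+O(\Delta|s'|I).
\end{equation}
Write $1+ibk=Be^{i\phi}$ with $B>0$ and $|\phi|<\pi/2$. From $wU=-h-bh'+bw'J$ we get $\cU_\alpha=-\Gamma_\alpha+b\alpha\Gamma_\alpha'+O(|b|I)$. As $|b|\le B/k$, this gives, for $|s|\le E+\frac12$,
\begin{equation}\label{eq:UG}
\cU_\alpha(s)=-B\big[\Gamma_\alpha(s-\phi/k)+O(dI)\big].
\end{equation}

\textbf{Use of the symmetry of $G$.}
For $\alpha=1+\delta$, completing the square gives $w(x)G(x-y)=(G*w)(y)\,G_{1/\alpha}(x-(y+\epsilon)/\alpha)$. Integrating first in $x$, we obtain the exact identity
\begin{equation}\label{eq:swap}
\cU_{1+\delta}(s-\epsilon)=\int(G*w)(y-s)\,\rho(y-s)\,(G_\delta*U)(y)\,dy .
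\end{equation}
We also have
\[
G_T*w=(1+T\delta)^{-1/2}\,w\,\exp\frac{T(\epsilon-\delta y)^2}{2(1+T\delta)} .
\]
So for $1\le T\le1+\delta$ and $|s|\le2/k$, the ratio $(G_T*w)(y-s)/w(y)$ equals $e^{\epsilon^2/2}+O(d)$ on $|y|\le R$, and is at most $Ce^{\delta y^2/20}$ everywhere. Furthermore $G_\delta*U-U=\frac12\int_0^\delta G_t*U''dt$, and lemma~\ref{lem:freq} gives $\norm{wU^{(l)}}_1\le CBk^lI$ for $l\le2$. The right side of \eqref{eq:swap} is therefore $e^{\epsilon^2/2}\cU_1(-s)+O(dBI)$. Taking $s=-\phi/k$ and using \eqref{eq:UG},
\begin{equation}\label{eq:key}
\Gamma_{1+\delta}(-\epsilon-2\phi/k)=e^{\epsilon^2/2}\,\Gamma_1(0)+O(dI).
\end{equation}

\textbf{Proof of 1.} By \eqref{eq:ZF} and \eqref{eq:key}, $(e^{\epsilon^2/2}-1)\Gamma_1(0)\le CdI$. Now use \eqref{eq:sign}.

\textbf{Proof of 2.} We may assume that $\eta$ is small. Moving the dilation onto $h$ gives $|\Gamma_\alpha-\Gamma_1|\le\delta\norm{(xh)'}_1\le C(\mu+d)I$. Also $\epsilon\Delta\le C\eta$. Hence \eqref{eq:sign} and \eqref{eq:osc} yield
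\begin{equation}\label{eq:cos}
\Gamma_\alpha(s)=\Gamma_1(0)\big[\cos ks+O(\eta)\big]\qquad(|s|\le\epsilon+\pi/k).
\end{equation}
With $\vartheta=k\epsilon/2+\phi$, equation \eqref{eq:key} shows that $\cos2\vartheta\ge1-C\eta$. So $\vartheta$ is within $C\sqrt\eta$ of $\pi\mathbb Z$.

To fix the parity, take $\alpha=\sqrt{1+\delta}$, $s_0=\epsilon/(1+\alpha)$ and $z=\alpha x-s_0$. Then $w(x)G(x-y)$ is a positive multiple of
\[
g(z)g(y)G_\alpha(z-y),\qquad g(y)=\exp\big(-\tfrac12(1-\alpha^{-1})y^2+s_0y/\alpha\big).
\]
This kernel is positive definite, so $\cU_\alpha(-s_0)\ge0$. Since $ks_0=k\epsilon/2+O(d)$, equations \eqref{eq:UG} and \eqref{eq:cos} give $\cos\vartheta\le C\eta$. Thus $\vartheta$ is within $C\sqrt\eta$ of an odd multiple of $\pi$. Finally $\phi=\frac\pi2\sgn b+O(1/k)$. \qed

\section{Decay of relay profiles}\label{s:decay}

\subsection{A stretched exponential bound}

The first consequence of proposition~\ref{prop:contact} uses only that $0\notin\cL$.

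\begin{lemma}\label{lem:decay}
Every relay profile satisfies $|J|+|J'|\le Ce^{-cx_+^{2/3}}$.
\end{lemma}

\begin{proof}
Let $M(x)=\sup_{y\ge x}|J(y)|$ and $\varphi(x)=\frac12(\lambda_0x_+)^{2/3}$, with $0<\lambda_0\le c_1$. Suppose that $Me^\varphi$ is unbounded. Then there are arbitrarily large $x_*$ at which $Me^\varphi$ is at least $1$ and is maximal over $(-\infty,x_*]$. Moving $x_*$ to the right, we may assume that $M(x_*)=|J(x_*)|=:e^{-k^2/2}$.

Then $k\to\infty$ with $x_*$, and $k^3\le\lambda_0x_*$. For $x\le0$, concavity of $\varphi$ on $[0,\infty)$ gives $\varphi(x_*)-\varphi(x_*+x)\le|x|\varphi(x_*)/x_*\le\lambda_0|x|/k$. So for all $x$,
\[
|J(x_*+x)|\le e^{-k^2/2+\lambda_0|x|/k}.
\]
Take $\epsilon=0$ and $d=\lambda_0^2/\log k$. Since $\lambda_0|x|/k\le\log k+\delta x^2/4$, this is a contact. Items 2 and 3 of proposition~\ref{prop:contact} give $\pi^2\le C\lambda_0$, which is false for small $\lambda_0$. The bound on $J'$ follows from lemma~\ref{lem:interp}.
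\end{proof}

\subsection{Exclusion of fast decay}

In the rest of this section the profile is unforced. Set
\[
\Phi(x)=-\log\int_{x_+}^\infty|J| .
\]
This function is nondecreasing, and $\Phi'=|J|e^\Phi$ on $(0,\infty)$. By lemma~\ref{lem:decay} we can move the origin to the right so that $\Phi(x)\ge\max(1,c_2x_+^{2/3})$ for some $c_2>0$.

Suppose that, at a large $x_*$ and with $k^2=2\Phi(x_*)$,
\begin{equation}\label{eq:touch}
\Phi(x_*+x)\ge\frac{k^2}2+\epsilon x-\frac{\delta x^2}4\quad(x\in\R),\qquad k^{-2}\le\epsilon\le E,\quad k^{-1/5}\le d\le1 .
\end{equation}
Then these data form a contact. Indeed $|h(0)|=\Phi'(x_*)=\epsilon$. Lemma~\ref{lem:interp}, together with the boundedness of $J$ on $(-\infty,1]$, gives $|h(x)|\le C(k^2+|x|)^2e^{-\delta x^2/5}$.

\begin{lemma}\label{lem:slow}
There are $\gamma\in(0,1/40)$ and arbitrarily large $X$ with $\Phi(X)\le X^{1-\gamma}$.
\end{lemma}

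\begin{proof}
\textbf{Step 1: $\liminf\Phi(x)/x<\infty$.}
Otherwise $J$ and $U$ decay faster than any exponential, by lemma~\ref{lem:interp}. Define $I$, $\Gamma=\Gamma_1$ and $\cU=\cU_1$ as before, but with $x_*=0$ and the weight $e^{\epsilon x}$. Then $|\Gamma|\le CI$. For large $\epsilon$ we have $\Gamma(0)\ge c_0I/2$, because $I\to\infty$ while the half-line $x<0$ contributes $O(1)$. Letting $\delta\to0$ in \eqref{eq:swap} gives
\[
\cU(-s)=e^{\epsilon s-\epsilon^2/2}\,\cU(s-\epsilon).
\]
If $b=0$, this yields $\Gamma(0)=e^{-\epsilon^2/2}\Gamma(-\epsilon)$. If $b\ne0$, then $\cU=b(\Gamma'+n\Gamma)$ with $n=\epsilon-1/b$, so
\[
b\big[\Gamma(0)-e^{-n\epsilon}\Gamma(-\epsilon)\big]=\int_0^\epsilon e^{-ns}\cU(-s)\,ds=e^{-\epsilon^2/2}\int_0^\epsilon e^{s/b}\,\cU(s-\epsilon)\,ds .
\]
We integrate the term in $\Gamma'$ by parts in the last integral. In both cases $\Gamma(0)\le Ce^{-\epsilon^2/2+C\epsilon}I$, which is a contradiction for large $\epsilon$.

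\textbf{Step 2.}
By step 1 there are $C_2\ge1$ and arbitrarily large $x_1$ with $\Phi(x_1)\le C_2x_1$. Put $E=4C_2$. Let $\gamma<1/40$, and suppose that $\Phi(x)/x^{1-\gamma}\to\infty$.

Let $A=2\Phi(x_1)/x_1^{1-\gamma}$, and let $x_*$ minimize $\Phi(x)-Ax^{1-\gamma}$ on $[0,\infty)$. The minimum is at most $-\Phi(x_1)$, so $x_*\ge x_1/4$. With $P=Ax_*^{-\gamma}$ and $k^2=2\Phi(x_*)$, we have for large $x_1$
\[
x_*^{1-\gamma}\le k^2/2\le Px_*,\qquad k^{-4\gamma}\le P\le E .
\]
Now use $(1+t)^{1-\gamma}\ge1+(1-\gamma)t-\gamma t^2$ for $t\ge-1$. It gives \eqref{eq:touch} for $x\ge-x_*$, with $\epsilon=(1-\gamma)P$ and $d=8\gamma P^2$. The inequality extends to $x<-x_*$, where $\Phi$ is constant and the parabola is increasing.

Item 1 of proposition~\ref{prop:contact} gives $(1-\gamma)^2\le8C\gamma$, with $C$ independent of $\gamma$. For small $\gamma$ this is false, so $\liminf\Phi(x)/x^{1-\gamma}<\infty$. It remains to halve $\gamma$.
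\end{proof}

\subsection{The exact rate}

We now slide a family of parabolas along the graph of $\Phi$. The quantity $k\epsilon$ has no upward jumps and has to stay near $\cL$, so it eventually settles near one point of $\cL$.

\begin{proposition}\label{prop:rate}
For an unforced profile there is an integer $\nu\ge1$, with $\pi\nu\in\cL$, such that $\Phi(x)\sim\frac12(3\pi\nu x)^{2/3}$. Moreover, for large $a$ the interval $[a-Ca^{1/3},a]$ contains a point where $\log|J|\ge-(1+o(1))\Phi(a)$.
\end{proposition}

\begin{proof}
Fix $0<\lambda_*<\min(1,(2c_2)^{3/2}/3)$. Take a large $X$ as in lemma~\ref{lem:slow}, and set
\[
d=X^{-\gamma/2},\qquad\Psi(a)=\min_x\Big(\Phi(x)^2+\frac d{32}(x-a)^2\Big)^{1/2}\qquad(a\ge X/2).
\]
The function $\Psi$ is Lipschitz. The largest minimizer $x_*(a)$ is nondecreasing and right-continuous. Since $\Psi\le\Phi$, we have $x_*(a)\ge X/4$. Thus $k=\sqrt{2\Phi(x_*)}\ge cX^{1/3}$, and $d\ge k^{-1/5}$.

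Put $\epsilon=\Phi'(x_*)\ge0$ and $\lambda=k\epsilon$. Minimality gives
\begin{equation}\label{eq:env}
\lambda=\frac{d\,(a-x_*)}{16k},\qquad
\Psi=\frac{k^2}2\sqrt{1+32\epsilon^2/d},\qquad
\Psi'=\frac\epsilon{\sqrt{1+32\epsilon^2/d}}\quad\text{a.e.}
\end{equation}
So $\lambda(a)$ is right-continuous and has no upward jumps. It therefore attains every level that it crosses upward.

\textbf{A starting point.}
As $0\le\Psi\le X^{1-\gamma}$ on $[X/2,X]$, some $a_0$ in this interval has $\Psi'(a_0)\le2X^{-\gamma}$, hence $\epsilon(a_0)\le3X^{-\gamma}$. Choose $\Lambda\in2\pi+\cL$ with $1\le\Lambda-\lambda(a_0)\le14$.

\textbf{Quantization beyond $a_0$.}
Let $a\ge a_0$ satisfy $\lambda_*\le\lambda(a)\le\Lambda$. Since $k\ge k(a_0)$,
\[
k^{-2}\le\epsilon\le CX^{-\gamma},\qquad32\epsilon^2\le d,\qquad\epsilon^2\log k\le CX^{-2\gamma}\log X .
\]
With $p=k^2/2+\epsilon x$, minimality gives $\Phi(x_*+x)^2\ge p^2-dx^2/16$. If $p\ge k^2/4$, this implies $\Phi(x_*+x)\ge p-\delta x^2/4$. If $p<k^2/4$, then $\delta x^2/4\ge k^2/2$ and the same inequality is trivial. So \eqref{eq:touch} holds.

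We need a bound on $\mu$ that is uniform in $k$. By \eqref{eq:touch},
\[
I\ge\int_0^k|h|\ge e^{-1/2}\big(1-e^{-\lambda+d/4}\big)\ge c\lambda_*,
\qquad
\int_x^{x+k/\Lambda}|h|\le Ce^{-\delta x^2/8}.
\]
Summing the second bound, the integral of $\sqrt\delta\,|xh|$ over $\sqrt\delta\,|x|\ge T$ is at most $C\Lambda d^{-1/2}e^{-T^2/16}$. Since $\Lambda\le X$, the choice $T^2=32\log X$ gives $\mu\le C\sqrt{d\log X}$.

Proposition~\ref{prop:contact} now shows that $\dist(\lambda(a),\cL)\le\eta_X$, where $\eta_X$ does not depend on $a$ and tends to $0$ as $X\to\infty$.

\textbf{Conclusion.}
Beyond $a_0$, the function $\lambda$ cannot cross upward any level of $[\lambda_*,\Lambda]$ lying farther than $\eta_X$ from $\cL$. In particular $\lambda\le\Lambda$, so $\epsilon\to0$ as $a\to\infty$. Let $\lambda_-\le\lambda_+$ be the lower and upper limits of $\lambda$.

By \eqref{eq:env}, the derivative of $(2\Psi)^{3/2}/3$ is $(1+o(1))\lambda$. Hence $k$ and $a-x_*$ are $O(a^{1/3})$. Since $\Phi(x_*(a))\le\Psi(a)\le\Phi(a)$, all limit points of $(2\Phi(x))^{3/2}/(3x)$ lie in $[\lambda_-,\lambda_+]$.

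By the choice of $\lambda_*$, this forces $\lambda_+>\lambda_*$. So $\lambda_+$ is within $\eta_X$ of a positive element $\pi\nu$ of $\cL$. The same holds for $\lambda_-$ with the same $\nu$, because every level in $(\lambda_-,\lambda_+)$ is crossed upward. Letting $X\to\infty$ gives the asymptotics of $\Phi$.

For the last assertion, fix one large $X$. For large $a$ we have $|J(x_*(a))|=\epsilon e^{-k^2/2}\ge k^{-1}e^{-\Phi(a)}$.
\end{proof}

\section{Counting the threshold crossings}\label{s:count}

\subsection{From decay to oscillation}

\begin{lemma}\label{lem:lower}
Let a relay profile satisfy $\log|J(x)|\le-(\frac12-o(1))(Ax)^{2/3}$ at $+\infty$, with $A>0$. As $a\to\infty$ and $a'-a\to\infty$, the number of sign changes of $J+j$ in $[a,a']$ is at least $(1-o(1))\pi^{-1}\int_a^{a'}(Ax)^{1/3}dx$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1)$. For large $a$, set $k=(Aa)^{1/3}$, $k'=(1-\eta)k$ and $g(x)=\rho(a+x)e^{-x^2/2k}$. By lemma~\ref{lem:interp}, $|U(a+x)|\le e^{-(1-o(1))k^2/2}$ for $|x|\le k^2$. Formula \eqref{eq:packet} with $t=-1$ then gives $|\hat g(\xi)|\le e^{-\eta k^2/4}$ for $|\xi|\le k'$. The function
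\[
f(z)=\frac1\pi\int\frac{g(t)}{t-z}\,dt=\frac i\pi\int_0^\infty\hat g(\xi)e^{i\xi z}d\xi,\qquad z=x+iy,\quad y>0,
\]
is holomorphic. So $V=\log|f|+k'y$ is subharmonic, and $V\le\log(C\sqrt k/y)$ for $y\le1$.

On the real axis, $\operatorname{Im}f=g$. Thus $V\ge\log(c_0/2)$ on $[-\frac\pi2,\frac\pi2]$. Let $x_n$ be the sign changes of $J+j$. At the points $x_n-a$, the function $f$ has a logarithmic singularity with real coefficient. Hence $\arg f$ is continuous on $[-\frac\pi2,\frac\pi2]$, and lies in $\pi\mathbb Z$ only at these points. Its increment over an interval containing $n$ of them is at most $\pi(n+1)$. Applying this to the superlevel sets of the cosine,
\[
\int_{-\pi/2}^{\pi/2}\cos x\;d\arg f\le\pi+\pi\sum_{|x_n-a|<\pi/2}\cos(x_n-a).
\]

Apply Green's formula on $[-\frac\pi2,\frac\pi2]\times[0,1]$ to $V$ and the nonnegative harmonic function $\varphi=\cos x\,\sinh(1-y)/\sinh1$:
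\[
0\le\oint(\varphi\,\partial_nV-V\partial_n\varphi).
\]
Small half-circles around the singularities contribute nothing in the limit, since $f'/f=O(1/(r|\log r|))$ at distance $r$. On the bottom side, $\partial_nV=(\arg f)'-k'$ and $\partial_n\varphi\ge0$. On the other sides, $\varphi=0$ and $\partial_n\varphi\le0$. The two bounds on $V$ therefore give $\int\cos x\,d\arg f\ge2k'-C\log k$. We conclude that
\[
\pi\sum_{|x_n-a|<\pi/2}\cos(x_n-a)\ge2(1-\eta)k-C\log k .
\]
Integrate in $a$ and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:upper}
For an unforced profile, let $k=(3\pi\nu a)^{1/3}$. As $a\to\infty$,
\[
V_a(z):=k^{-2}\log|J(a+kz)|\longrightarrow|y|-\tfrac12\quad\text{in }L^1_{\rm loc}(\{|y|<1\}).
\]
The number of zeros of $J$ in $[a,a+k]$, counted with multiplicity or as sign changes, is $(1+o(1))k^2/\pi$.
\end{lemma}

\begin{proof}
The functions $V_a$ are subharmonic, and $V_a\le y^2/2+o(1)$ by \eqref{eq:entire}. By proposition~\ref{prop:rate} and lemma~\ref{lem:interp}, $V_a\le-\frac12+o(1)$ on compact subsets of $\R$. The maximum principle in long rectangles of height $1$ gives $V_a\le|y|-\frac12+o(1)$, locally uniformly in the strip.

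Proposition~\ref{prop:rate} also provides bounded real points $z_a$ with $V_a(z_a)\ge-\frac12-o(1)$. By theorem~\ref{th:sub}, any sequence of the $V_a$ has a subsequence with a subharmonic limit $V$. This limit satisfies $V\le|y|-\frac12$ in the strip, with equality at a real point.

The measure $\frac1{2\pi}\nabla^2V_a$ is $k^{-2}$ times the counting measure of the rescaled zeros. By lemma~\ref{lem:lower}, its limit dominates the measure $dx/\pi$ on $\R$, which equals $\frac1{2\pi}\nabla^2|y|$. So $V-|y|$ is subharmonic in the strip and attains its maximum there. It is therefore equal to $-\frac12$. Convergence of the measures gives the upper bound on the number of zeros, and lemma~\ref{lem:lower} gives the lower bound.
\end{proof}

\subsection{Proof of theorem~\ref{th:law}}\label{s:prooflaw}

The inputs are analytic and not identically zero, so $r_p=\one_{\{J_p>0\}}$ almost everywhere. Eliminating $K_i*v$ gives
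\begin{equation}\label{eq:elim}
a_{ii}J_e=a_{ei}J_i-D\,K_e*(u-u_*).
\end{equation}
Hence $K_e*(u-u_*)\to0$ at $+\infty$. As $\hat K_e$ has no zero, the translates $u(a+\cdot)$ converge weak-$*$ to $u_*$ when $a\to\infty$.

\textbf{The inhibitory population is a relay.}
Since $\sigma_i<\sigma_e$, we can write $K_e=K_i*K_0$ with $K_0=G_{\sigma_e^2-\sigma_i^2}$. Define
\[
m=(1+\tau\bar c\,\partial)\,\frac{a_{ie}K_0*u-\theta_i}{a_{ii}} .
\]
Then $m\to v_*$ at $+\infty$, and \eqref{eq:wave} gives $J_i+\tau\bar cJ_i'=-a_{ii}K_i*(r_i-m)$. With $\sigma_i$ as the unit of length, $J_i/a_{ii}$ is a relay profile with $j=0$ and $b=\tau\bar c/\sigma_i$. By lemma~\ref{lem:decay}, $|J_i|+|J_i'|\le Ce^{-cx_+^{2/3}}$.

\textbf{The excitatory population is a forced relay.}
Let $J=-K_e*(u-u_*)$ and $j=a_{ei}J_i/D$. Then $J+\bar cJ'=-K_e*(r_e-u_*)$, and $J+j=a_{ii}J_e/D$ by \eqref{eq:elim}. Because $D>0$, this is a relay profile when $\sigma_e$ is the unit of length. Lemma~\ref{lem:decay} gives $|K_e*(u-u_*)|\le Ce^{-cx_+^{2/3}}$, and lemma~\ref{lem:lower} gives $N_e(L)\ge cL^{4/3}$.

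\textbf{The inhibitory profile is unforced.}
We have $m'=\varphi*(u-u_*)$, where $\varphi$ is a combination of derivatives of $K_0$. A smooth cutoff at frequency $\Omega\ge1$ splits it as $\varphi=\psi*K_e+\varphi_1$, with
\[
\norm{\varphi_1}_1\le Ce^{-c\Omega^2},\qquad\norm{(1+|x|)^n\psi}_1\le C_ne^{C\Omega^2},
\]
where $C$ does not depend on $n$. So $|m'(x)|\le Ce^{-c\Omega^2}+C_ne^{C\Omega^2}x^{-n}$. Take $\Omega^2=M\log x$, with $M$ large and then $n$ large. This shows that $m'$ decays faster than any power.

\textbf{Conclusion.}
Proposition~\ref{prop:rate} and lemma~\ref{lem:interp} now give the second formula of \eqref{eq:law}. Summing lemma~\ref{lem:upper} over consecutive intervals gives the first.

It remains to bound $N_e$ from above. Take $\sigma_i=1$ and $k$ as in lemma~\ref{lem:upper}. At the point $a+kz$, the last term of \eqref{eq:elim} is at most $Ce^{k^2y^2/2\sigma_e^2}$ in modulus. For $y$ slightly less than $1$ we have $y^2/2\sigma_e^2<y-\frac12$. So by lemma~\ref{lem:upper}, this term cannot cancel $a_{ei}J_i$ throughout a small disc there. The subharmonic functions $k^{-2}\log|J_e(a+kz)|$ are thus locally bounded above, and no sequence of them tends to $-\infty$ locally uniformly. By theorem~\ref{th:sub}, their Laplacians have locally bounded mass. Hence $J_e$ has $O(k^2)$ zeros in $[a,a+k]$, and $N_e(L)\le CL^{4/3}$. \qed

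\section{Existence of fronts}\label{s:exist}

We prove theorem~\ref{th:exist}. Put $\zeta=1/\bar c$ and $t=\zeta x$. The wave equations become $u+u'=r_e$ and $v+\tau v'=r_i$, and the kernels have widths $\zeta\sigma_p$. Since $0\le r_p\le1$, the functions $u,v$ are Lipschitz uniformly in $\zeta$ and $\beta$. Throughout, $\theta_e$ is chosen small first, and $\beta$ large afterwards.

\subsection{The leading edge}

Let $\zeta_0=\sqrt{2\pi}\,\theta_e/(a_{ee}\sigma_e)$ and $u_\flat=\theta_i/(2a_{ie})<u^0$. Define $t_1$ by $1-e^{-t_1}=u_\flat$. For a small $\epsilon_0>0$, independent of $\theta_e$ and $\beta$, we truncate the inputs on $t\le t_1$:
\[
\tilde J_e=\begin{cases}\min\big(J_e,-\epsilon_0\min(|t|,\zeta_0)\big),&t<0,\\ \max(J_e,\epsilon_0t),&0\le t\le t_1,\end{cases}
\qquad\tilde J_i=\min(J_i,-\theta_i/4).
\]
For $t>t_1$ we set $\tilde J_p=J_p$. Let $\Pi$ be the projection of $\R$ onto $[\zeta_0/2,2\zeta_0]$. The map
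\[
(r_e,r_i,\zeta)\mapsto\big(S(\tilde J_e),\,S(\tilde J_i),\,\Pi(\zeta-J_e(0))\big)
\]
is continuous on $L^\infty(\R,[0,1]^2)\times[\zeta_0/2,2\zeta_0]$, which is convex and weak-$*$ compact. It has a fixed point by the Schauder--Tychonoff theorem.

\begin{lemma}
The fixed point is a traveling wave of \eqref{eq:nfe}, and it tends to the down state at $-\infty$.
\end{lemma}

\begin{proof}
As $\beta\to\infty$, the truncation forces $u\to(1-e^{-t})_+$ and $v\to0$ uniformly on $(-\infty,t_1]$. Up to an error that vanishes uniformly in this limit, $u=t_++O(t_+^2)$ and $v=O(t_+^2)$ on $\R$. Let $\beta\to\infty$ and then $\theta_e\to0$. It follows that, for every $s_0$,
\[
\zeta^{-1}\big(J_e(\zeta s)+\theta_e\big)\longrightarrow\mathcal R(s):=a_{ee}\,G_{\sigma_e^2}*s_+\qquad\text{in }C^1((-\infty,s_0]).
\]
Since $\mathcal R(0)=\theta_e/\zeta_0$, we get $J_e(0)=\theta_e(\zeta/\zeta_0-1+o(1))$. So $\zeta$ cannot be an endpoint of $[\zeta_0/2,2\zeta_0]$, and therefore $J_e(0)=0$.

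As $\mathcal R'$ is positive and increasing, $J_e\le-c\min(|t|,\zeta_0)$ for $t\le0$, and $J_e\ge a_{ee}t/4$ on $[0,s_0\zeta]$. On $[s_0\zeta,t_1]$, the Lipschitz bounds give $J_e\ge a_{ee}(1-e^{-t})-C\zeta\ge ct$, if $s_0$ is large. Finally, $J_i\le-\theta_i/2+o(1)$ for $t\le t_1$. So for small $\epsilon_0$ the truncation is inactive.

For $t\le-\zeta_0$ both inputs are negative and bounded away from $0$, uniformly in $\beta$. On this range the Lipschitz constant of $S$ tends to $0$ as $\beta\to\infty$. The upper limit at $-\infty$ of the distance from $(u,v)$ to the down state is thus at most half of itself, and vanishes.
\end{proof}

\subsection{The wake}

\begin{lemma}\label{lem:trap}
Let $\eta>0$ be small. For $\theta_e$ small and $\beta$ large, $|u-u^0|\le C\eta$ after a time that does not depend on $\beta$.
\end{lemma}

\begin{proof}
Let $p=a_{ie}u-a_{ii}v-\theta_i$. Up to errors $O(\zeta)$,
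\[
J_i=p,\qquad J_e=a_{ee}u-a_{ei}v=\frac{D(u^0-u)+a_{ei}p}{a_{ii}} .
\]
With $M=2a_{ei}/D$, the point $(u,v)(t_1)$ lies in the set
\[
\big\{u_\flat/2\le u\le u^0+M\eta,\quad p\le\eta,\quad(p\ge-\eta\ \text{ or }\ v\le\eta)\big\}.
\]
On this set we make four observations.
\begin{itemize}
\item If $u\le u^0-M\eta$, then $J_e\ge c\eta$, so $u'\ge(1-u^0)/2$.
\item If $u=u^0+M\eta$, then $J_e\le-c\eta$, so $u'<0$.
\item If $p=\eta$, then $p'\le a_{ie}-a_{ii}(1-v^0)/\tau+O(\eta)<0$.
\item If $p\le-\eta$ and $v\ge\eta$, then $v'<0$. If moreover $p=-\eta$, then $p'>0$. Indeed either $u'>0$, or $v=v^0+O(\eta)$ and $p'\ge-a_{ie}+a_{ii}v^0/\tau-O(\eta)$.
\end{itemize}
The last two items use hypothesis~\ref{h:fast}. So the set is forward invariant, and the first item concludes the proof.
\end{proof}

We now fix a small $\eta$, and then $\theta_e$. A superscript $\circ$ denotes the deviation of a quantity from its value at the up state.

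\begin{lemma}\label{lem:L2}
There are $t_2$ and $C$, independent of large $\beta$, such that $\int_{t_2}^\infty(|J_e^\circ|^2+|J_i^\circ|^2)\le C$.
\end{lemma}

\begin{proof}
Let $H_\tau=(1+\tau\partial)^{-1}$. We write $K_e,K_i,K_0$ for the convolutions with the rescaled kernels, and set $T=\frac{a_{ie}}{a_{ii}}K_0\,(\tau+(1-\tau)H_1)$. Then
\begin{equation}\label{eq:dev}
J_i^\circ=-a_{ii}K_iH_\tau(r_i^\circ-Tr_e^\circ),\qquad a_{ii}J_e^\circ=-DK_eH_1r_e^\circ+a_{ei}J_i^\circ .
\end{equation}
Let $Q_p=r_p^\circ J_p^\circ$. The form of $S$ gives $Q_p\ge4\beta^{-1}|r_p^\circ|^2$. As the inputs are bounded, it also gives $Q_p\ge c|J_p^\circ|^2$.

Let $\omega=\min(v_3,1-v_3)$. By lemma~\ref{lem:trap} and hypothesis~\ref{h:fast}, there are $c_3>0$ and $t_2$ such that $|Tr_e^\circ|\le(1-2c_3)\omega$ for $t\ge t_2$. For such $t$,
\begin{equation}\label{eq:pt}
(r_i^\circ-Tr_e^\circ)J_i^\circ\ge cQ_i-\frac C\beta|Tr_e^\circ|^2,\qquad
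\frac{a_{ei}}{a_{ii}}|r_e^\circ J_i^\circ|\le\frac1\beta|r_e^\circ|^2+CQ_i .
\end{equation}
Indeed, if $|r_i^\circ|\ge(1-c_3)\omega$, both inequalities hold without the terms in $1/\beta$. Otherwise $r_i$ stays away from $0$ and $1$, so $\beta|J_i^\circ|^2\le CQ_i$ and Young's inequality applies.

We integrate over $[t_2,t_3]$, for an arbitrary $t_3$. All kernels have finite first moments and all rates are bounded. So truncating a rate to $[t_2,t_3]$ inside a convolution changes the integrals by $O(1)$. The symbols of $K_iH_\tau$ and $K_eH_1$ have positive real parts. With $f=r_e^\circ\one_{[t_2,t_3]}$, equations \eqref{eq:dev} and \eqref{eq:pt} give in turn
\begin{gather*}
\int Q_i\le\frac C\beta\norm{Tf}_2^2+C,\\
\int Q_e+\frac D{a_{ii}}\langle f,K_eH_1f\rangle\le\frac1\beta\norm f_2^2+\frac C\beta\norm{Tf}_2^2+C .
\end{gather*}
The symbol of $T$ tends to $0$ at infinity. So for large $\beta$, Plancherel's theorem gives
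\[
\frac C\beta\norm{Tf}_2^2\le\frac1\beta\norm f_2^2+\frac D{a_{ii}}\langle f,K_eH_1f\rangle .
\]
Hence $\int Q_e\le\frac2\beta\norm f_2^2+C\le\frac12\int Q_e+C$. This bounds $\int Q_e$, then $\beta^{-1}\norm f_2^2$, and finally $\int Q_i$, uniformly in $t_3$ and $\beta$.
\end{proof}

\subsection{Proof of theorem~\ref{th:exist}}

The inputs are Lipschitz, so lemma~\ref{lem:L2} shows that $J_p^\circ\to0$ at $+\infty$. Thus $(u,v)$ tends to the up state.

Now let $\beta\to\infty$. Along a subsequence, $\zeta$ converges, the rates converge weak-$*$, and $u,v,J_e,J_i$ converge locally uniformly. The limit is a traveling wave at infinite gain. Its inputs are negative for $t\le-\zeta_0$. The inputs at the up state are $O(1/\beta)$, so by Fatou's lemma the limiting inputs belong to $L^2(t_2,\infty)$. Being Lipschitz, they tend to $0$, and the wave is balanced. \qed

\section{Discussion}\label{s:disc}

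For Gaussian kernels with $\sigma_i<\sigma_e$, no finite system of interface equations describes a front into an ISN state at infinite gain. The wake is nevertheless rigid: at leading order, its inhibitory crossings depend on $\sigma_i$ and on one integer.

We have not determined this integer beyond its class modulo $4$. The value $\nu=1$ gives the slowest decay allowed for an advancing front, and we expect it for the fronts of theorem~\ref{th:exist}. We do not know whether larger values occur. We have not constructed standing or retreating balanced waves, nor proved the stability of our fronts.

The order of the limits matters. By \eqref{eq:law}, about $(\log\beta)^2/(\pi^2\nu)$ crossings occur before the inhibitory input of a balanced wave falls below $1/\beta$, the scale on which a logistic rate becomes linear. We therefore do not expect the exponent to be visible at the gain $\beta=50$ of \cite{HV}.

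The computations of \cite{HV} also use the borderline case $\sigma_e=\sigma_i$, which is not covered here. In that case $K_0$ is a Dirac mass, the function $m$ inherits the jumps of the excitatory rate, and the two relays no longer separate. Modulated fronts are another natural next step, since their rates may chatter in time as well as in space.

\appendix

\section{Proof of lemma~\ref{lem:freq}}\label{app:freq}

Let $g(x)=e^{-x^2/2k}$, and define
\[
\cV f(a,\xi)=\int f(a+x)g(x)e^{-i\xi x}dx,\qquad\Op(q)f(a)=\frac1{2\pi}\int q(\xi)\cV f(a,\xi)\,d\xi .
\]
If $q$ has compact support, $\Op(q)$ is a convolution. Its kernel is $g$ times the inverse Fourier transform of $q$. For monomials, $\Op((i\xi)^l)f$ equals $f^{(l)}$ plus lower derivatives with coefficients $O(1/k)$.

\textbf{Low frequencies of $\rho$.}
Let $\rho_1(x)=\rho(\alpha x+s)$, $|a|\le R$ and $|\xi|\le k-\Delta$. After a change of variable, $\cV\rho_1(a,\xi)$ pairs $\rho$ with a wave packet centered in $[-2R,2R]$, with $\kappa=1/(k\alpha^2)$ and frequency $\xi/\alpha$. Write this packet as $G*\psi$, so that $U$ is paired with $\psi$. By \eqref{eq:tails}, $|U|\le k^C/w$. Since $\delta=o(1/k)$, formula \eqref{eq:packet} gives
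\begin{equation}\label{eq:low}
|\cV\rho_1(a,\xi)|\le\exp\Big(\frac{\xi^2-k^2}2+2\epsilon R+Ck\Big)\le e^{-k}.
\end{equation}
The last step uses $k^2-\xi^2\ge k\Delta=C_1(k+\epsilon R)$, with $C_1$ large.

\textbf{High frequencies of $h$.}
Let $|a|\le2R$ and $|\xi|\ge k+\Delta$. The function $w(a+\cdot)g$ is a Gaussian with $\kappa\le2/k$, whose integral is at most $\exp(k^2/2+2\epsilon R+Ck)$. Since $J$ is the convolution of $G$ with a bounded function, \eqref{eq:packet} with $t=1$ gives
\begin{equation}\label{eq:high}
|\cV h(a,\xi)|\le\exp\Big(\frac{k^2}2-\frac{\xi^2}{2(1+2/k)}+2\epsilon R+Ck\Big)\le e^{-|\xi|}.
\end{equation}

Let $q$ be a polynomial of degree at most $3$ with coefficients $O(k^2)$. Let $\chi$ be a cutoff equal to $1$ on $|\xi|\le k+\Delta$ and supported in $|\xi|\le3k$. By \eqref{eq:high}, $\Op(q(1-\chi))h$ is negligible on $[-2R,2R]$. The operator $\Op(q)-\Op(q\chi)$ is a differential operator plus a convolution whose kernel is bounded by $k^Cg$. So by \eqref{eq:tails}, the same function is at most $k^Ce^{-\delta a^2/20}$ everywhere. Therefore
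\begin{equation}\label{eq:neg}
\norm{(1+|x|)\Op(q(1-\chi))h}_1\ \text{ is negligible.}
\end{equation}

\textbf{The derivative bounds.}
Take $q=(i\xi)^l$ and $\chi(\xi)=\chi_0(\xi/k)$, where $\chi_0$ is a fixed smooth cutoff equal to $1$ on $[-2,2]$ and supported in $[-3,3]$. The kernel of $\Op(q\chi)$ has norm $O(k^l)$ in $L^1((1+|x|)dx)$. With \eqref{eq:neg} and induction on $l$, this gives the bounds on $\norm{h^{(l)}}_1$ and $\norm{xh'}_1$. The bounds on $wJ^{(l)}$ follow, because the derivatives of $\log w$ are bounded on $[-R,R]$.

\textbf{The differential inequality.}
We have
\[
\alpha^2\Gamma_\alpha''+k^2\Gamma_\alpha=\int\rho_1(h''+k^2h),\qquad h''+k^2h=\Op(q)h+h/k,\qquad q=k^2-\xi^2 .
\]
Use even cutoffs varying on the scale $\Delta$ to split $q=q_-+q_0+q_+$. The three pieces are supported in $|\xi|\le k-\Delta$, in $\big||\xi|-k\big|\le2\Delta$ and in $|\xi|\ge k+\Delta$ respectively.

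The contribution of $q_+$ is negligible by \eqref{eq:neg}. The operator $\Op(q_-)$ is symmetric. By \eqref{eq:low}, $\Op(q_-)\rho_1$ is negligible on $[-R,R]$, and it is at most $k^C$ elsewhere. So the contribution of $q_-$ is negligible too. The kernel of $\Op(q_0)$ has $L^1$ norm $O(k\Delta)$, so $q_0$ contributes $O(k\Delta I)$. Finally, $(\alpha^2-1)\Gamma_\alpha''=O(I)$. \qed

\section{Subharmonic functions}

We used the following part of \cite[Theorem 4.1.9]{Hormander}.

\begin{theorem}\label{th:sub}
Let $(V_n)$ be subharmonic functions on a connected open subset of $\mathbb C$, uniformly bounded above on compact sets. Then either $V_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $V$. Along such a subsequence, $\limsup V_n(z_n)\le V(z)$ whenever $z_n\to z$ in the open set.
\end{theorem}

\end{document}
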